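# Constrained proportional integral control of dynamical distribution networks at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a sampled distribution network with bounded cylindrical reservoirs, bounded flows and unknown constant in/outflows can be balanced. A fully informed central operator needs, in the worst case, a number $T_*$ of steps determined by the cuts of the network. We give an explicit distributed PI controller which respects all storage and flow bounds and halves the distance to equilibrium in $O(T_*)$ steps, with a constant independent of the network. As the sampling period tends to zero, it shrinks this distance by a factor $o(1)$ in $(1+o(1))T_*$ steps. One gain is tuned to $T_*$; without tuning, the rate loses a logarithmic factor. We assume that the interior point condition holds, that edges can be closed, that one step moves a small fraction of each reservoir, and that the network is neither almost empty nor almost full. In/outflows are throttled near the storage bounds, and the total refused volume is bounded.

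## I. INTRODUCTION

A dynamical distribution network is a directed graph whose vertices store a commodity and whose edges carry controlled flows. Wei and van der Schaft showed that proportional-integral (PI) controllers on the edges equalize the storage levels under unknown constant in/outflows, and that for bounded flows this is governed by an interior point condition [2], [3]. In [1] they kept the storage above a lower bound by scaling down the flows that leave empty vertices. That result concerns continuous time, without in/outflows, flow capacities or upper storage bounds. It gives no rate, and it solves an optimization problem coupling the empty vertices at every instant.

In practice all these constraints occur together, and the controllers act at sampling instants. Sampling limits the gains, and this makes the usual PI controller slow. On a line of $n$ reservoirs it needs of the order of $n^2$ steps, although the pipes could do the work in the order of $n$.

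We show that this loss can be avoided on every network that satisfies the interior point condition and whose edges can be closed. Let $T_*$ be the worst-case balancing time of a fully informed central operator. Suppose that the reservoirs are cylindrical and that in one step the edges at a reservoir move at most a fraction $\varepsilon/4\le 1/40$ of its volume. Our controller has two states per edge, reads only the two adjacent levels, and solves no optimization problem. It has the following properties.

- It respects all flow and storage bounds, and no vertex sends more than it holds.
- If the initial mean filling fraction lies in $[5\varepsilon,1-5\varepsilon]$ and one gain is tuned to $T_*$, it converges exponentially at a rate of order $1/T_*$. It refuses a bounded total amount of in/outflow, and no strategy obeying the same bound has a worst-case halving time of smaller order.
- If that fraction lies in $[5\sqrt\varepsilon,1-5\sqrt\varepsilon]$, another tuning reduces the squared distance to equilibrium by a factor $O(\varepsilon^{1/6})$ in $(1+O(\varepsilon^{1/6}))T_*$ steps. Thus even the leading constant of the operator is attained.

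Earlier work covers parts of this problem. A discontinuous continuous-time feedback respecting storage and flow bounds is given in [4]. In [5] asymptotic regulation is obtained under flow constraints and unknown demands, and nonnegativity of the storage is left open. Without in/outflows, the local rule of [6] takes time of optimal order, but only down to an imbalance that grows with the inverse edge expansion. Second-order diffusion [7] is fast, but it ignores capacities and can create negative load; in [8] this is excluded by assuming a large initial load. Lifted Markov chains approach the conductance bound but are built from global knowledge of the graph [9], [10]. The virtual-queue methods of [11], [12] keep queues finite, though not within prescribed bounds, and [12] converges geometrically at a rate that is not expressed through the cuts. Rates for primal-dual methods are derived from Hoffman error bounds in [13], [14], with no storage constraints along the trajectory. We follow this last idea, and prove an error bound whose constant is governed by $T_*$. The sources of the parts of the controller are named in Section VI.

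Sections II and III fix the notation and the model. Section IV treats the central operator, and Section V poses the control problem. The controller is designed in Section VI and analyzed in Section VII. Section VIII concludes.

## II. Preliminaries and notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops, with $n\ge2$ vertices and incidence matrix $B$. Thus $(B^Tz)_e=z_j-z_i$ for an edge $e=(i,j)$. We write $e\ni i$ if $i$ is an end of $e$.

Vertex $i$ has a volume $w_i>0$. Put $W=\operatorname{diag}(w_i)$ and $w(S)=\sum_{i\in S}w_i$. On the vertex space we use $\langle a,b\rangle=a^TWb$, its norm $\|\cdot\|$, and the mean $\bar a=\langle a,\mathbb 1\rangle/w(\mathcal V)$. A scalar in a vertex expression stands for a constant vector. For $\emptyset\ne S\subsetneq\mathcal V$ let
$$\chi_S=\mathbb 1_S-\frac{w(S)}{w(\mathcal V)},\qquad \nu(S)=\|\chi_S\|^2=\frac{w(S)\,w(\mathcal V\setminus S)}{w(\mathcal V)} .$$

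**Notation**: $|u|_1=\sum_i|u_i|$ and $\operatorname{osc}a=\max a-\min a$. A superscript $+$ on a signal denotes its value at the next step. The letter $C$ denotes absolute constants, which may change from line to line.

## III. A sampled network model with flow and state constraints

The storage $x_i$ must stay in $[0,w_i]$. The Hamiltonian is $\sum_i x_i^2/(2w_i)$, so the output is the vector of *levels* $y=W^{-1}x\in[0,1]^n$. The dynamics are
$$x^+=x+Bf+d+\ell,\qquad f\in U:=\prod_e[\mu_e^-,\mu_e^+]. \tag{1}$$
The flow bounds satisfy $\mu_e^-\le0\le\mu_e^+$ and $c_e:=\mu_e^+-\mu_e^->0$, so one-way edges are allowed. We write $\operatorname{sat}$ for componentwise saturation to $U$.

The constant vector $d$ contains the in/outflows. The term $\ell$ accounts for the part that is refused, so $d_i+\ell_i$ lies between $0$ and $d_i$. The total refused volume is $L=\sum_k|\ell(k)|_1$.

Define the convex function
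$$\sigma(y)=\max_{v\in U}\,-y^T(Bv+d).$$
The number
$$\sigma(S):=\sigma(\mathbb 1_S)=\sum_{e\text{ leaves }S}\mu_e^+-\sum_{e\text{ enters }S}\mu_e^--\sum_{i\in S}d_i$$
is the largest volume that $S$ can lose in one step when nothing is refused. Throughout we assume:

**(A1)** $\mathbb 1^Td=0$, and $\sigma(S)>0$ whenever $\emptyset\neq S\subsetneq\mathcal V$.

**(A2)** $\sum_{e\ni i}c_e\le\varepsilon w_i/4$ for all $i$, where $0<\varepsilon\le1/10$.

*Example III.1 (Hydraulic network):* Take cylindrical reservoirs of equal height joined by pumps. Then $f_e$ is the volume pumped in one sampling period, and $\varepsilon$ can be taken proportional to that period. Condition (A2) is local. It does not ask for faster sampling when the network grows.

## IV. The balancing time of the network

*Definition 1:* The *balancing time* is
$$T_*=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\nu(S)}{\sigma(S)} .$$

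Choose $i$ with $w_i\le w(\mathcal V)/2$. Then $\nu(\{i\})\ge w_i/2$ and $\sigma(\{i\})+\sigma(\mathcal V\setminus\{i\})=\sum_{e\ni i}c_e$. Hence $T_*\ge4/\varepsilon$.

For an integer $T\ge1$, let $\Pi_T(y)$ be the point of least norm in $\{y+TW^{-1}(Bv+d):v\in U\}$. All points of this set have mean $\bar y$, so $\Pi_T(y)$ is the best balanced of them.

*Lemma 2:* Let $y\in[0,1]^n$ and $Y=\Pi_T(y)$. Then $Y\in[0,1]^n$, and
$$\langle Y,Y-y\rangle=-T\sigma(Y),\qquad \|Y-y\|^2\le T\big(\sigma(y)-\sigma(Y)\big), \tag{2}$$
$$\operatorname{osc}Y\le\max\{0,\ \operatorname{osc}y-T/T_*\}. \tag{3}$$

*Proof:* By optimality, the flow $v$ producing $Y$ minimizes $Y^TBv$ over $U$. This is the equality in (2). Adding $-\langle y,Y-y\rangle\le T\sigma(y)$ gives the inequality.

If $Y$ is constant, it equals $\bar y$ and we are done. Otherwise let $S_1$ and $S_0$ be the sets where $Y$ is largest and smallest. On each edge whose ends have different values of $Y$, the flow $v$ is at its bound in the downhill direction. So $S_1$ loses $T\sigma(S_1)$ and $S_0$ gains $T\sigma(\mathcal V\setminus S_0)$. Therefore
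$$\max Y\le\max y-\frac T{T_*}\Big(1-\frac{w(S_1)}{w(\mathcal V)}\Big),\qquad \min Y\ge\min y+\frac T{T_*}\Big(1-\frac{w(S_0)}{w(\mathcal V)}\Big).$$
Since $S_0$ and $S_1$ are disjoint, the claims follow. ∎

Taking $y$ constant shows that the set of *steady flows* $\mathcal F=\{v\in U:Bv+d=0\}$ is nonempty. Hence $\sigma\ge0$, and by (A2)
$$|(B\mu+d)_i|\le\varepsilon w_i/4\quad\text{for all }\mu\in U,\text{ including }\mu=0. \tag{4}$$

The next statement is the classical cut argument, in the form that we need.

*Proposition 3:* (a) An operator who knows $d$ and $y(0)$ can reach consensus in $\lceil T_*\rceil$ steps with $L=0$, within the storage bounds.

(b) Let $S$ attain $T_*$, and let $y(0)=r+\rho\chi_S\in[0,1]^n$ with $\rho>0$. Every trajectory of (1) satisfies
$$\|y(k)-\bar y(k)\|\ge\Big(1-\frac k{\rho T_*}-\frac L{\rho\,\nu(S)}\Big)\|y(0)-\bar y(0)\| . \tag{5}$$

*Proof:* For (a), use the constant flow producing $\Pi_{\lceil T_*\rceil}(y(0))$, which is a consensus by (3). For (b), $\langle\chi_S,y\rangle$ starts at $\rho\nu(S)$ and falls by at most $\sigma(S)+|\ell|_1$ per step. It never exceeds $\sqrt{\nu(S)}\,\|y-\bar y\|$. ∎

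*Remark 4:* If some $\sigma(S)\le0$, the same argument gives a state that cannot be balanced with $L=0$. Condition (A1) is the interior point condition of [3], which asks for a steady flow whose unsaturated edges connect the graph. Indeed, $\sigma(S)$ is the capacity out of $S$ that any steady flow leaves unused, so that condition implies (A1). Conversely, under (A1) the residual graph of a steady flow is strongly connected. Each edge can then be moved off its bounds by a circulation, and we average the resulting flows.

## V. Distributed PI controllers with the speed of a central operator

We look for a controller that does not know $d$, uses on each edge only the two adjacent levels, and never lets a vertex send more than it holds. Its balancing time should be comparable to $T_*$. Some refusal must be permitted, since a vertex with a demand may start empty.

The usual PI controller is too slow, even when no constraint is active.

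*Example V.1 (Hydraulic network continued):* Take a line of $n\ge4$ reservoirs, $n$ even, with $w_i=1$, $\mu_e^\pm=\pm\varepsilon/16$ and $d=0$. Then $T_*=4n/\varepsilon$. Apply
$$f=\eta-k_PB^Ty,\qquad \eta^+=\eta-k_IB^Ty^+$$
with scalar gains. Each nonzero eigenvalue $\lambda$ of $BB^T$ gives a $2\times2$ block of the closed loop with determinant $1-k_P\lambda$. The largest $\lambda$ is at least $2$, so stability forces $k_P\le1$. The smallest is at most $\pi^2/n^2$, so some pole has squared modulus at least $1-\pi^2/n^2$. That mode needs of the order of $n^2$ steps to halve.

## VI. The design of the controller and of the flow constraints

For $a,b\in[0,1]$ put
$$g(a,b)=\min\Big\{1,\frac a\varepsilon,\frac{1-b}\varepsilon\Big\},\qquad \gamma(a)=g(a,a).$$
A transfer from level $a$ to level $b$ will be scaled by $g(a,b)$. The controller does not act on $y$ itself, but on the modified output
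$$z_i=\tfrac12+\int_{1/2}^{y_i}\gamma(a)\,da\ \in[0,1], \tag{6}$$
which equals $y_i$ when $y_i\in[\varepsilon,1-\varepsilon]$. This is the output for which the scaled network is passive.

Let $R=\operatorname{diag}(R_e)$ with $R_e=c_e/(2\varepsilon)$, and let $0<\alpha\le1/2$. The controller has states $\eta,\xi\in U$, with arbitrary initial values, and is given by
$$\begin{aligned}
\hat\eta&=(1-\alpha)\eta+\alpha\xi, &\qquad \xi^+&=(1-\alpha)\xi+\alpha\eta,\\
\mu&=\operatorname{sat}(\hat\eta-RB^Tz), & \eta^+&=\operatorname{sat}(\hat\eta-RB^Tz^+).
\end{aligned}\tag{7}$$
The last update is made once the next levels have been measured. If $\mu_e$ drains $i$ and fills $j$, the applied flow is
$$f_e=g(y_i,y_j)\,\mu_e. \tag{8}$$
At the terminals a valve passes a fraction of the in/outflow:
$$d_i+\ell_i=\begin{cases}g(y_i,\tfrac12)\,d_i,& d_i\le0,\\ g(\tfrac12,y_i)\,d_i,& d_i>0.\end{cases}\tag{9}$$

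Proportional scaling of the outgoing flows is the idea of [1]. The factor $g$ is the Godunov flux used in the cell transmission model [15]. The state $\xi$ is a sampled form of the dynamic extension in [5]. The pair of saturations in (7) is Popov's projection step [16].

*Lemma 5:* If $y(0)\in[0,1]^n$, then $f(k)\in U$ and $y(k)\in[0,1]^n$ for all $k$. In each step vertex $i$ sends at most $x_i/2$ and receives at most $(w_i-x_i)/2$.

*Proof:* The flow $f_e$ lies between $0$ and $\mu_e$. By (A2) and (4),
$$\sum_{e\ni i}|\mu_e|+|d_i|\le\varepsilon w_i/2. \tag{10}$$
Outgoing transfers are scaled by at most $y_i/\varepsilon$, and incoming ones by at most $(1-y_i)/\varepsilon$. ∎

## VII. Stability analysis

On the edge space we use $\langle p,q\rangle_R=p^TR^{-1}q$ and its norm $\|\cdot\|_R$. For every vertex vector $a$ and every $A\subseteq\mathcal V$, (A2) gives
$$\sum_{e=(i,j)}R_e(|a_i|+|a_j|)^2\le\tfrac14\|a\|^2,\qquad \sum_{e\text{ meets }A}\frac{c_e^2}{R_e}\le\frac{\varepsilon^2}2\,w(A). \tag{11}$$
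For $r\in\mathbb R$ and $v\in U$ consider the shifted Hamiltonian
$$V_{r,v}=\tfrac12\|y-r\|^2+\tfrac12\|\eta-v\|_R^2+\tfrac12\|\xi-v\|_R^2 .$$
Let $E(k)$ be the minimum of $V_{r,v}(k)$ over $r\in\mathbb R$ and $v\in\mathcal F$. It is attained at $r=\bar y(k)$, and it is half the squared distance to the load balancing set
$$\mathcal E_{\rm tot}=\{(y,\eta,\xi): y\text{ is constant},\ \eta=\xi\in\mathcal F\}.$$

### A. Dissipation

Put $s=\eta+\xi$ and
$$D=\frac\alpha2\|\eta-\xi\|_R^2+\frac12\|\mu-\hat\eta\|_R^2,\qquad \Lambda_r=(r-\varepsilon)\sum_{d_i<0}|\ell_i|+(1-\varepsilon-r)\sum_{d_i>0}|\ell_i| .$$

*Lemma 6:* Let $r\in[\varepsilon,1-\varepsilon]$, $v\in\mathcal F$ and $v+h\in U$. Then
$$V_{r,v}^+-V_{r,v}\le (z^+)^TBh+\langle s^+-s,h\rangle_R-D-\Lambda_r . \tag{12}$$
In particular, taking $h=0$, $V_{r,v}$ is nonincreasing.

*Proof: The plant.* We adapt the entropy estimate for monotone finite volume schemes [17]. Let $\delta=y^+-y$ and $b=B\mu+d$. Regard each nonzero $\mu_e$ or $d_i$ as a transfer of size $\lambda=|\mu_e|$ or $|d_i|$. The outer end of an in/outflow is a fictitious vertex with $y=z=r$. Every transfer $i\to j$ is then scaled by $g=g(y_i,y_j)$, and
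$$Q:=(z-r)^Tb-\langle y-r,\delta\rangle=\sum_{i\to j}\lambda\int_{y_i}^{y_j}(\gamma(a)-g)\,da .$$

The number $g$ is the minimum of $\gamma$ between the two levels if $y_i\le y_j$, and the maximum otherwise. So each integral is the area under $|\gamma-g|$. This function is $1/\varepsilon$-Lipschitz and has a zero between the two levels. The area is therefore at least
$$\tfrac\varepsilon2\big[(\gamma(y_i)-g)^2+(\gamma(y_j)-g)^2\big].$$
For an in/outflow with $g<1$, the term of the real end vanishes. There we bound the area from below by $(r-\varepsilon)(1-g)$ for an outflow and by $(1-\varepsilon-r)(1-g)$ for an inflow.

Now $u_i:=w_i\delta_i-\gamma(y_i)b_i$ is the sum of $\pm\lambda(g-\gamma(y_i))$ over the transfers at $i$. The Cauchy–Schwarz inequality and (10) give
$$Q\ge\Lambda_r+\sum_iu_i^2/w_i .$$
Further, $|z_i^+-z_i-\gamma(y_i)\delta_i|\le\delta_i^2/(2\varepsilon)$. With (4) this yields
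$$(z_i^+-z_i)b_i\ge\tfrac78w_i\delta_i^2-\delta_iu_i\ge\tfrac58w_i\delta_i^2-u_i^2/w_i .$$
The increment of $\frac12\|y-r\|^2$ equals $(z-r)^Tb-Q+\frac12\|\delta\|^2$, and $\mathbb 1^Tb=0$. Hence
$$\tfrac12\|y^+-r\|^2-\tfrac12\|y-r\|^2\le(z^+)^T(B\mu+d)-\tfrac18\|\delta\|^2-\Lambda_r. \tag{13}$$

*The controller.* The map $\operatorname{sat}$ is the projection onto $U$ for $\|\cdot\|_R$. So if $p=\operatorname{sat}(\hat\eta-R\zeta)$ and $q\in U$, then
$$2\zeta^T(p-q)\le\|\hat\eta-q\|_R^2-\|p-q\|_R^2-\|p-\hat\eta\|_R^2 .$$
Apply this to $(p,q)=(\eta^+,v+h)$ and to $(p,q)=(\mu,\eta^+)$. By (11) and $|z_i^+-z_i|\le|\delta_i|$ we also have
$$2(z^+-z)^TB(\mu-\eta^+)\le\|\mu-\eta^+\|_R^2+\tfrac14\|\delta\|^2 .$$
With $q=v+h$, the sum of the three inequalities is
$$2(z^+)^TB(\mu-q)\le\|\hat\eta-q\|_R^2-\|\eta^+-q\|_R^2-\|\mu-\hat\eta\|_R^2+\tfrac14\|\delta\|^2 .$$
Moreover,
$$\|\hat\eta-q\|_R^2+\|\xi^+-q\|_R^2=\|\eta-q\|_R^2+\|\xi-q\|_R^2-2\alpha(1-\alpha)\|\eta-\xi\|_R^2 .$$
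Together with (13) this gives $V_{r,q}^+-V_{r,q}\le(z^+)^TBh-D-\Lambda_r$. Since $V_{r,q}=V_{r,v}-\langle s-2v,h\rangle_R+\|h\|_R^2$, we obtain (12). ∎

Refusals change the total storage, so the mean level has to be controlled.

*Lemma 7:* Let $\varepsilon\le\beta\le1/10$.

(a) If $\bar y(0)\in[5\beta,1-5\beta]$, then $\bar y(k)\in[2\beta,1-2\beta]$ for all $k$, and $E$ is nonincreasing.

(b) For $r\in[2\beta,1-2\beta]$ and $Y\in[0,1]^n$,
$$\|z-y\|\le\frac\varepsilon\beta\|y-r\|,\qquad \|f-\mu\|_R\le\frac\varepsilon\beta\|y-r\|, \tag{14}$$
$$\beta|\ell|_1\le\Lambda_r,\qquad -(Y-r)^T\ell\le\Big(1+\frac\varepsilon\beta\Big)\Lambda_r, \tag{15}$$
$$\|z-r\|\le\|y-r\|,\qquad \langle z-r,y-r\rangle\ge\tfrac12\|y-r\|^2. \tag{16}$$

*Proof:* (a) Fix $v\in\mathcal F$. By Lemma 6, (11) and $y_i^2\le y_i$,
$$(\bar y(k)-\beta)^2\le\frac{2V_{\beta,v}(0)}{w(\mathcal V)}\le(1-5\beta)(1-2\beta)+\beta^2+\varepsilon^2\le(1-3\beta)^2 .$$
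The lower bound follows in the same way from $V_{1-\beta,v}$. Lemma 6 thus applies to the pair attaining $E(k)$, which gives $E(k+1)\le E(k)$.

(b) The set $A=\{i:y_i\notin[\varepsilon,1-\varepsilon]\}$ has $w(A)\le\|y-r\|^2/\beta^2$. The vector $z-y$ vanishes outside $A$ and is bounded by $\varepsilon$. The vector $f-\mu$ vanishes on the edges that do not meet $A$. With (11) this proves (14).

The signs of $\ell_i$ and $d_i$ are opposite, so $-(Y-r)^T\ell\le\Lambda_r+\varepsilon|\ell|_1$. Both coefficients in $\Lambda_r$ are at least $\beta$, and (15) follows.

Finally, $\gamma$ is concave, $0\le\gamma\le1$ and $\gamma(r)=1$. Its average between $r$ and $y_i$ therefore lies in $[\frac12,1]$, which gives (16). ∎

### B. An error bound for flows

The time $T_*$ is defined through cuts, whereas $E$ is a Euclidean quantity. The next lemma links the two with no dependence on $n$. It applies Cheeger's level set argument to a truncated Lagrange multiplier.

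*Lemma 8:* Let $p,p'\in U$ with $Bp+d=Wa+u$ and $Bp'+d=Wa'$. Then some $v\in U$ satisfies $Bv=Bp'$ and
$$\|v-p\|_R^2\le64\varepsilon^2\big(T_*^2\|a'\|^2+T_*^2\|a-a'\|^2+T_*|u|_1\big).$$

*Proof:* Let $v$ be the point of the polytope $\{v\in U:Bv=Bp'\}$ nearest to $p$, and let $q=v-p$. There is a multiplier $\psi$ with $v=\operatorname{sat}(p-RB^T\psi)$. For $e=(i,j)$ we thus have
$$q_e(\psi_i-\psi_j)\ge0,\qquad |q_e|\le R_e|\psi_i-\psi_j|.$$
Call $e$ *free* if the second relation is an equality. On every other edge, $v$ is at its bound in the direction of decreasing $\psi$.

Let $S=\{\psi>t\}$ be nonempty and proper, and let $c(t)$ be the sum of $c_e$ over the free edges with exactly one end in $S$. The capacity out of $S$ that $v$ leaves unused is $\sigma(S)+\langle\chi_S,a'\rangle$, and only free edges contribute to it. Hence
$$c(t)\ge\frac{\nu(S)}{T_*}-\sqrt{\nu(S)}\,\|a'\|\ge\frac{\nu(S)}{2T_*}\qquad\text{if }\nu(S)\ge\nu_0:=4T_*^2\|a'\|^2. \tag{17}$$

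Add a constant to $\psi$ so that $\{\psi>0\}$ and $\{\psi<0\}$ each have volume at most $w(\mathcal V)/2$. Let $t_\pm$ be the least $t\ge0$ with $w\{\pm\psi>t\}\le2\nu_0$. Put $M=4\varepsilon^2T_*$ and $M_\pm=\min\{M,t_\pm\}$. Let $\varphi$ be $\psi$ truncated to $[-M_-,M_+]$.

A set of at most half the total volume has $\nu(S)\ge w(S)/2$. So (17) gives $4T_*c(t)\ge w\{\varphi>t\}$ for $0<t<M_+$, and $4T_*c(t)\ge w\{\varphi\le t\}$ for $-M_-<t<0$. We integrate against $2|t|\,dt$. On free edges $c_e|\varphi_i-\varphi_j|\le2\varepsilon|q_e|$, so by (11)
$$\frac{\|\varphi\|^2}{4T_*}\le\sum_{e\text{ free}}c_e|\varphi_i-\varphi_j|\,(|\varphi_i|+|\varphi_j|)\le\varepsilon\|q\|_R\|\varphi\| .$$
Thus $\|\varphi\|\le4\varepsilon T_*\|q\|_R$.

The set $A=\{\varphi\ne\psi\}$ has
$$w(A)\le4\nu_0+\|\varphi\|^2/M^2\le4\nu_0+\|q\|_R^2/\varepsilon^2 .$$
By (11), the edges meeting $A$ contribute at most $2\varepsilon^2\nu_0+\frac12\|q\|_R^2$ to $\|q\|_R^2$. Any other edge contributes at most $q_e(\varphi_i-\varphi_j)$, and this product is nonnegative on all edges. Its sum over all edges is $-\varphi^TBq=\langle\varphi,a-a'\rangle+\varphi^Tu$. Therefore
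$$\tfrac12\|q\|_R^2\le8\varepsilon^2T_*^2\|a'\|^2+4\varepsilon T_*\|q\|_R\|a-a'\|+4\varepsilon^2T_*|u|_1 .$$
The middle term is at most $\frac14\|q\|_R^2+16\varepsilon^2T_*^2\|a-a'\|^2$, and the claim follows. ∎

### C. Time windows with little dissipation

We now test (12) with a flow built from the future of the trajectory and from the plan of the operator.

*Lemma 9:* Let $\varepsilon\le\beta\le1/10$, $r\in[2\beta,1-2\beta]$, $v\in\mathcal F$ and $V=V_{r,v}$. Let $T$ be a positive integer with $\omega:=\varepsilon T_*/T\le1$, and put $\kappa=\alpha T+1/(\alpha T)$. Suppose that on a window, relabeled $[0,3T]$,
$$V(0)\le E_0,\qquad \Delta:=V(0)-V(3T)\le\theta^2E_0/\kappa,\qquad 0<\theta\le1 .$$
Put $P=\|\eta-\xi(0)\|_R^2+\|\xi-\xi(0)\|_R^2+\|\mu-\xi(0)\|_R^2$. Then there are times $0\le k_1<T$ and $2T\le k_2<3T$ and a flow $v'\in\mathcal F$ such that
$$\operatorname{av}P+P(k_1)+P(k_2)\le C\theta^2E_0, \tag{18}$$
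$$\operatorname{av}\langle z-r,\,y-Y\rangle\le C\theta E_0, \tag{19}$$
$$\|v'-\xi(0)\|_R^2\le C(\theta^2+\omega^2)E_0+C(\varepsilon/\beta)^2\operatorname{av}\|y-r\|^2. \tag{20}$$
Here $\operatorname{av}$ is the average over $k_1<k\le k_2$, and $Y=\Pi_T(y(k_2))$.

*Proof:* By Lemma 6, $V\le E_0$ on the window and $\sum_{k<3T}(D+\Lambda_r)\le\Delta$. Since $\xi^+-\xi=\alpha(\eta-\xi)$, it follows that
$$\sum_{k<3T}\|\eta-\xi\|_R^2\le\frac{2\Delta}\alpha,\qquad \sum_{k<3T}\|\mu-\hat\eta\|_R^2\le2\Delta,\qquad \|\xi(k)-\xi(0)\|_R^2\le6\alpha T\Delta .$$
As $\hat\eta$ lies between $\eta$ and $\xi$, we get $\sum_{k<3T}P\le CT\kappa\Delta$. Let $k_1$ and $k_2$ minimize $P$ on the first and the last third of the window. This gives (18). With (14), the same estimates show that $\|f(k)-v\|_R\le C\sqrt{E_0}$ for $k<3T$.

The point $y(k_2)$ competes in the definition of $Y$, so $\|Y-r\|\le\|y(k_2)-r\|\le\sqrt{2E_0}$. Lemma 8 with $p=v$ gives $v_*\in U$ with
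$$TB(v_*-v)=W(Y-y(k_2)),\qquad \|v_*-v\|_R\le C\omega\sqrt{E_0}.$$
For $k_1\le k<k_2$ define
$$h(k)=\frac14(v_*-v)+\frac1{4T}\sum_{l=k+1}^{k_2-1}(f(l)-v).$$
Then $v+h(k)$ is a convex combination of points of $U$, and by (1)
$$4TBh(k)=W\big(Y-y(k+1)\big)-\sum_{l=k+1}^{k_2-1}\ell(l).$$
Hence (12) and (15) give
$$\langle z^+-r,\,y^+-Y\rangle\le4T\big(V-V^++\langle s^+-s,h\rangle_R\big)+2\Delta. \tag{21}$$
We have $\|h\|_R\le C\sqrt{E_0}$, $\|h^+-h\|_R\le C\sqrt{E_0}/T$ and $\|s-2\xi(0)\|_R^2\le2P$. Summation by parts and (18) therefore yield
$$\Big|\sum_{k=k_1}^{k_2-1}\langle s^+-s,h\rangle_R\Big|\le C\theta E_0 .$$
Since $k_2-k_1>T$, averaging (21) proves (19).

The flow $p=\operatorname{av}f\in U$ satisfies
$$Bp+d=W\,\frac{y(k_2+1)-y(k_1+1)}{k_2-k_1}-\operatorname{av}\ell ,$$
and $|\operatorname{av}\ell|_1\le\Delta/(\varepsilon T)$ by (15). Lemma 8 with $p'=v$ gives $v'\in\mathcal F$ with $\|v'-p\|_R^2\le C(\omega^2E_0+\omega\Delta)$. Finally,
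$$\|p-\xi(0)\|_R^2\le2\operatorname{av}\|f-\mu\|_R^2+2\operatorname{av}P,$$
so (20) follows from (14) and (18). ∎

### D. The main theorem

*Theorem 10:* There are absolute constants $c_0,C>0$ with the following property. Consider the network (1) under (A1) and (A2), in closed loop with (6)–(9). Let $y(0)\in[0,1]^n$ and $\eta(0),\xi(0)\in U$. Then:

(i) All flow and storage constraints hold at all times.

(ii) If $\bar y(0)\in[5\varepsilon,1-5\varepsilon]$, then for all $k_0,k\ge0$
$$E(k_0+k)\le2\exp\Big(-\frac{c_0\,\alpha k}{1+\alpha^2T_*^2}\Big)E(k_0). \tag{22}$$
For $\alpha=1/T_*$ the exponent is $-c_0k/(2T_*)$. The state converges to a point of $\mathcal E_{\rm tot}$. After finitely many steps the in/outflows are served in full, and
$$L\le\frac{E(0)}{\min\{\bar y(0),1-\bar y(0)\}-\varepsilon}. \tag{23}$$

(iii) If $\varepsilon\le1/100$, $\bar y(0)\in[5\sqrt\varepsilon,1-5\sqrt\varepsilon]$ and $\alpha=1/\lceil\sqrt\varepsilon\,T_*\rceil$, then for all $k_0\ge0$
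$$E(k_0+k)\le C\varepsilon^{1/6}E(k_0)\qquad\text{whenever }k\ge(1+C\varepsilon^{1/6})\,T_* .$$

*Proof:* (i) This is Lemma 5.

(ii) Take $\beta=\varepsilon$. We claim that there is an absolute $\theta\in(0,1]$ such that, for every integer $T\ge T_*/\theta$ and every window $[0,3T]$,
$$E(3T)\le(1-\theta^2/\kappa)\,E(0). \tag{24}$$
Suppose that (24) fails, and let $(r,v)$ attain $E_0:=E(0)$. Then $E_0>0$, and since $\kappa\ge2$ we have $E\ge E_0/2$ throughout the window. As $V(3T)\ge E(3T)$, Lemma 9 applies, with $\omega\le\theta$.

By (3), $Y$ is the constant $\bar y(k_2)$. Hence
$$\tfrac12\|Y-r\|^2=V_{r,v}(k_2)-V_{\bar y(k_2),v}(k_2)\le E_0-E(3T)\le\theta^2E_0 .$$
Now (16) and (19) give $\operatorname{av}\|y-r\|^2\le C\theta E_0$. By (18) and (20) it follows that
$$E_0/2\le\operatorname{av}V_{r,v'}\le C\theta E_0 .$$
This is impossible for a small absolute $\theta$, which proves the claim.

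Iterating (24) with $T=\lceil T_*/\theta\rceil$ gives (22), because $T\kappa=(1+\alpha^2T^2)/\alpha$. By Lemma 6, after time $k$ the state stays within distance $\sqrt{2E(k)}$ of one point of $\mathcal E_{\rm tot}$. It therefore converges to a point of that closed set. The limiting level lies in $[2\varepsilon,1-2\varepsilon]$, so eventually $\ell=0$. Summing (12) with $h=0$, for the pair that attains $E$ at the initial time, gives (23).

(iii) Now take $\theta=\varepsilon^{1/6}$, $\beta=\theta^3$ and $T=1/\alpha$. Then $\kappa=2$, $\varepsilon/\beta=\theta^3$, $\omega\le\theta^3$ and $T\le2\theta^3T_*$. Let $(r,v)$ attain $E_0:=E(k_0)$. Among the first $\lceil2/\theta^2\rceil$ consecutive windows of length $3T$ after $k_0$, one has $\Delta\le\theta^2E_0/2$. We apply Lemma 9 to it. Its time $k_2$ comes at most $C\theta T_*$ steps after $k_0$.

*A good starting point.* By (14) we may replace $z$ by $y$ in (19). Next,
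$$\langle y-r,\,y-Y\rangle\ge\tfrac12\|y-r\|^2-\tfrac12\|Y-r\|^2 .$$
For $k\le k_2$ we have $V(k)\ge V(k_2)$, and the controller terms of these two values differ by at most $C\sqrt{E_0(P(k)+P(k_2))}$. Averaging, and using (18) and (2), we obtain
$$\tfrac12\|y(k_2)-Y\|^2+T\sigma(Y)=\tfrac12\|y(k_2)-r\|^2-\tfrac12\|Y-r\|^2\le C\theta E_0. \tag{25}$$
By (18) and (20),
$$\|\eta(k_2)-v'\|_R^2+\|\xi(k_2)-v'\|_R^2\le C\theta^2E_0. \tag{26}$$
Lemma 6 then shows that $V_{r,v'}\le CE_0$ from time $k_2$ on, and that $\sum_{k\ge k_2}\Lambda_r\le CE_0$.

*A trajectory of the operator.* Put $Y_0=Y$, $Y_{j+1}=\Pi_T(Y_j)$ and $a_j=Y_{j+1}-Y_j$. By (3), $Y_N$ is constant for $N=\lceil T_*/T\rceil\le2\theta^{-3}$. By (2) and (25), $\sum_j\|a_j\|^2\le T\sigma(Y)\le CE_0$. Hence
$$\sum_{j<N}\|a_j\|\le C\theta^{-3/2}\sqrt{E_0}. \tag{27}$$
Lemma 8 with $p=v'$ gives $h_j$ such that
$$v'+h_j\in U,\qquad TBh_j=Wa_j,\qquad \|h_j\|_R\le C\theta^3\|a_j\| .$$
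Let $\tilde y$ interpolate linearly between the values $\tilde y(k_2+jT)=Y_j$.

*Tracking.* We compare $y$ with $\tilde y$, in the manner of the error estimates for gradient flows in [18]. Put
$$G=V_{r,v'}-\langle y-r,\tilde y-r\rangle+\tfrac12\|\tilde y-r\|^2=\tfrac12\|y-\tilde y\|^2+\tfrac12\|\eta-v'\|_R^2+\tfrac12\|\xi-v'\|_R^2 .$$
By (25) and (26), $G(k_2)\le C\theta E_0$.

Consider a step with $k_2+jT\le k<k_2+(j+1)T$. By (2) and convexity, $\sigma(\tilde y)\le\sigma(Y_j)$. So (1) and (15) give
$$\langle y^+-y,\tilde y-r\rangle\ge-\sigma(Y_j)-(1+\theta^3)\Lambda_r .$$
Combining this with (12) for $v'$ and $h_j$, we find
$$G^+-G\le\frac{\langle z^+-y^+,a_j\rangle}T+\langle s^+-s,h_j\rangle_R+\theta^3\Lambda_r+\sigma(Y_j)+\tfrac12\|\tilde y^+-r\|^2-\tfrac12\|\tilde y-r\|^2 .$$

Sum this over the $T$ steps of the block. The first term contributes at most $C\theta^3\sqrt{E_0}\,\|a_j\|$ by (14). The second telescopes and obeys the same bound. The last two telescope to at most $\langle Y_{j+1},a_j\rangle=-T\sigma(Y_{j+1})$. Summing over $j<N$ and using (25) and (27), we obtain
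$$G(k_2+NT)\le G(k_2)+C\theta^{3/2}E_0+C\theta^3E_0+T\sigma(Y)\le C\theta E_0 .$$
Since $Y_N$ is constant, $E(k_2+NT)\le G(k_2+NT)$. Finally, $NT\le T_*+T\le(1+2\theta^3)T_*$, and $E$ is nonincreasing. ∎

The best gain $\alpha$ depends on $T_*$, and so on $d$. However, $V_{r,v}$ does not depend on $\alpha$. The gain can therefore follow a fixed schedule, similar to the universal restart schedule of [19].

*Corollary 11:* In stage $i=1,2,\dots$, use each of the gains $\alpha=2^{-1},\dots,2^{-i}$ for $3\cdot2^i$ steps. Under the other hypotheses of Theorem 10(ii), and with an absolute constant $c_1>0$,
$$E(k)\le2\exp\Big(-\frac{c_1k}{T_*\log(k+2)}\Big)E(0).$$

*Proof:* Lemmas 6 and 7 hold for a varying gain, and (24) holds on windows where the gain is constant. Let $\theta$ be as in (24), and let $T$ be the least power of two with $T\ge T_*/\theta$. Suppose that exactly $i$ stages are complete at time $k$. Then $2^i\ge k/(C\log(k+2))$.

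If $2^i\ge T$, stage $i$ contains $2^i/T$ windows with $\kappa=2$. Hence $E(k)\le2\exp(-\theta^22^i/(2T))E(0)$. If $2^i<T$, this bound holds because $E$ is nonincreasing. ∎

*Remark 12 (Optimality):* Start the controller with $\eta=\xi\in\mathcal F$, so that $E(0)=\frac12\|y(0)-\bar y(0)\|^2$.

In Proposition 3(b) take $r=1/2$ and $\rho=1/8$. Then (23) implies $L\le2\rho^2\nu(S)$. By (5), every strategy that obeys this bound, centralized or not, needs at least $T_*/32$ steps to halve the imbalance. So the halving time given by (ii) has the optimal order on each network.

For $\varepsilon<1/100$ take instead $y(0)=5\sqrt\varepsilon+(1-10\sqrt\varepsilon)\mathbb 1_S$. A strategy with $L=0$ needs at least $(1-\tau)(1-10\sqrt\varepsilon)T_*$ steps to reduce the imbalance to a fraction $\tau$. So no such strategy improves the leading constant in (iii). When $d=0$, every strategy has $L=0$.

*Example VII.1 (Hydraulic network continued):* On the line of Example V.1, take $\varepsilon=1/10$, $\alpha=1/T_*$ and $\eta(0)=\xi(0)=0$. Let one half of the reservoirs be full and the other half empty. By (22), all levels are within $\tau\le1/2$ of the mean after $Cn\log(n/\tau)$ steps, and no reservoir is ever overdrawn or overfilled.

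## VIII. CONCLUSIONS

Under (A1) and (A2), and for a network that is neither almost empty nor almost full, a sampled PI controller with level-dependent flow constraints halves the distance to equilibrium in the worst-case time of a central operator, up to an absolute factor. This factor tends to one as the sampling period tends to zero. The proof rests on a modified output that makes the constrained network passive, and on an error bound for flows in terms of cuts.

The constants have not been optimized, and part (iii) of Theorem 10 is informative only for small $\varepsilon$. We have not treated the general convex Hamiltonians of [1], edges with a positive minimal flow, or time-varying in/outflows.
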